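# Robust PCA in High Dimension: Minimax Rates up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study principal component analysis from $n$ points in $\mathbb R^m$, of which a fraction $\lambda$ are arbitrary outliers and the rest are noisy samples of a $d$-dimensional signal. Feng, Xu and Yan (2012) gave a deterministic algorithm that captures a constant share of the signal variance for every $\lambda<1/2$. In the same model, we give a deterministic polynomial-time algorithm whose share tends to *one* as the signal grows, again for every $\lambda<1/2$. For fixed $d$ and signal variances $\theta_1,\dots,\theta_d$, the variance it misses is of order at most
$$\sum_j\min\Big\{\theta_j,\ \Big(\frac mn+\lambda^2\Big)\frac{1+\theta_j}{\theta_j}\Big\}.$$
We prove that this rate is minimax optimal, with no logarithmic gap. The algorithm is not told $\lambda$, the signal variances or the signal distribution. A variant remains polynomial, and keeps its accuracy in the regime $m\gtrsim n$, when $d$ grows as a small power of $n$.

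## 1. Introduction

This paper determines how accurately principal components can be recovered, in polynomial time, from high-dimensional data containing arbitrary outliers. Ordinary PCA gives no guarantee here, since one distant point can dictate its answer. Screening points by their distance to a fitted subspace does not suffice either. When the dimension $m$ is comparable to the sample size $n$, the noise in a clean point has length about $\sqrt m$ and may be far larger than the signal.

Xu, Caramanis and Mannor (2010) proposed HR-PCA for this regime, and Feng, Xu and Yan (2012) gave a deterministic version, DHR-PCA. Both tolerate every outlier fraction $\lambda<1/2$. However, their guarantee leaves a constant share of the signal unexplained, no matter how strong the signal is. Later efficient algorithms reduce this share to $O(\lambda\log(1/\lambda))$ for small $\lambda$. To our knowledge, those that remove it need either $n\gtrsim m^2$ samples or a signal longer than the noise.

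We show that none of these restrictions is necessary. Our algorithm has two stages.

The first stage keeps the weight update of DHR-PCA and changes the direction along which it acts. It computes $d+1$ principal components. Their span always contains a direction with no signal, and a trimmed variance finds a direction that is nearly as good. Large variance in such a direction must come almost entirely from outliers. This stage alone is rate-optimal when $m\gtrsim n$.

The second stage gives the optimal dependence on $m/n$ and $\lambda$ when they are small. It suppresses the remaining outliers with Gaussian weights $e^{-y^TQy/2}$. The effect of such weights on Gaussian noise can be undone exactly, so this stage avoids the logarithmic bias caused by trimming tails.

## 2. Related Work

One line of work treats general covariance matrices. For sub-Gaussian data and $\lambda$ below a small constant, Jambulapati, Li and Tian (2020) find a direction with a $1-O(\lambda\log(1/\lambda))$ share of the top variance. Diakonikolas et al. (2023) do so in nearly linear time. Kong et al. (2020) and Jambulapati et al. (2024) treat several components. These error bounds do not vanish as the signal grows.

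A second line bounds the error by the noise level. The general bound of Cherapanamjeri, Jain and Netrapalli (2017) and the bound of Chen, Ma and Fattahi (2025) scale with the *total* noise variance $m$. For Gaussian noise, the former authors replace $m$ by $\log m$, provided that $\lambda=O(1/d)$ and $n\gtrsim m^2$. They ask whether the last condition can be removed. In the model below we remove both conditions and the logarithm. List-decodable subspace recovery (Raghavendra & Yau, 2020b; Bakshi & Kothari, 2021) tolerates even a majority of outliers, but allows little noise and uses a number of samples that is a high power of $m$.

A third line seeks sharp rates in the Gaussian spiked model. Cai, Ma and Wu (2013) treat clean data. Chen, Gao and Ren (2018) find the minimax rate under Huber contamination for bounded spikes, using matrix depth, for which no efficient algorithm is known. Diakonikolas et al. (2024) attain the optimal dependence on $\lambda$ in polynomial time for one spike of size $\lambda\log(1/\lambda)\lesssim\theta<1$. Their theorem requires small $\lambda$ and, for a dense spike, $\tilde\Omega(m^2/\lambda^2)$ samples.

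Several of our tools come from earlier work.

- The weight update and the robust variance estimator are those of HR-PCA and DHR-PCA. Minimizing that estimator is least trimmed squares (Rousseeuw, 1984).
- Jambulapati et al. (2020) filter by comparing robust and weighted variances. Diakonikolas et al. (2021) filter with whitened leading components. Diakonikolas et al. (2018) search exhaustively in a leading eigenspace.
- Gaussian reweighting appears in Windham (1995) and Brubaker and Vempala (2008).
- Our variant for growing $d$ uses certifiable anti-concentration (Karmalkar, Klivans & Kothari, 2019; Raghavendra & Yau, 2020a).
- Our lower bound adapts Fano's method and the contamination argument of Chen et al. (2018).

## 3. The Algorithm

We describe the model, then the algorithm, and then its guarantees.

### 3.1. Problem Setup

The model is that of Feng et al. (2012). There are $t$ independent authentic samples $z_i=Ax_i+\xi_i\in\mathbb R^m$. The unknown matrix $A\in\mathbb R^{m\times d}$ has rank $d<m$. The noise $\xi_i\sim\mathcal N(0,I_m)$ is independent of the signal $x_i\sim\mu$. The unknown law $\mu$ is absolutely continuous and spherically symmetric, has covariance $I_d$, and satisfies $\Pr(\|x\|\ge s)\le K_0e^{-c_0s}$ for some $K_0,c_0>0$.

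An adversary who sees the authentic samples adds $n-t=\lambda n$ outliers. We observe all the points, $y_1,\dots,y_n$, in arbitrary order. We write $\mathcal Z$ and $\mathcal O$ for the authentic and outlying indices. We fix $\bar\lambda<1/2$, assume $\lambda\le\bar\lambda$, and set
$$\Delta=\tfrac12-\bar\lambda,\qquad \tau=\max(m/n,1),\qquad \sigma^2=9\tau,\qquad M=AA^T .$$

Let $\theta_1\ge\dots\ge\theta_d>0$ be the nonzero eigenvalues of $M$. The *expressed variance* of a rank-$d$ orthogonal projection $P$ is $\mathrm{E.V.}(P)=\operatorname{tr}(PM)/\operatorname{tr}M$. Our rates are stated through the function
$$\Phi(\rho)=\frac1{\operatorname{tr}M}\sum_{j=1}^d\min\Big\{\theta_j,\ \rho\,\frac{1+\theta_j}{\theta_j}\Big\}.$$
We write $\ell_j(\cdot)$ for the $j$th largest eigenvalue and $\|\cdot\|$ for the Euclidean or operator norm. Arithmetic and eigendecompositions are taken to be exact.

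### 3.2. The Two-Stage Algorithm

For weights $\alpha\in[0,1]^n$ and a vector $v$, define
$$\Sigma_\alpha=\frac1n\sum_i\alpha_iy_iy_i^T,\qquad \bar V(v)=\frac1n\sum_{i=1}^{\lceil n/2\rceil}|v^Ty|^2_{(i)} .$$
The second sum is over the $\lceil n/2\rceil$ smallest squared projections.

---

**Algorithm 1** (Filtering). Start with all $\alpha_i=1$ and repeat the following steps.

1. Among the top $d+1$ eigenpairs $(\ell_j,w_j)$ of $\Sigma_\alpha$, keep those with $\ell_j\ge\sigma^2$, and let $k$ be their number. If $k=0$, stop. Otherwise let $W\in\mathbb R^{m\times k}$ have columns $w_j/\sqrt{\ell_j}$.
2. *(Probe.)* Minimize $\varphi(u)=\bar V(Wu)+\sigma^2\|Wu\|^2$ over an $n^{-1/d}$-net of the unit sphere of $\mathbb R^k$. Put $D=uu^T$ for a minimizer $u$.
3. Put $s_i=y_i^TWDW^Ty_i$ and $\alpha_i'=\alpha_i\big(1-s_i/\max_{l:\alpha_l>0}s_l\big)$.
4. If $\sum_i\alpha_i'<n/2$, stop. Otherwise replace $\alpha$ by $\alpha'$.

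**Output:** $\hat\Sigma=\Sigma_\alpha+\sigma^2I$.

---

If $m>n/4$, we return the projection onto the top $d$ eigenvectors of $\hat\Sigma$. Otherwise we run the second stage. For $Q\succeq0$, define
$$\omega_Q(y)=e^{-y^TQy/2},\qquad \Psi_Q(y)=\omega_Q(y)\big[(I+Q)yy^T(I+Q)-(I+Q)\big].$$

---

**Algorithm 2** (Tilting). Put $R=n^2$ and $Q_0=0$. Discard the points with $y_i^T\hat\Sigma^{-1}y_i>R$. Let $S(Q)=\frac1n\sum_i\Psi_Q(y_i)$, summed over the remaining points.

1. For $s=0,\dots,R-1$, find the top $d+1$ generalized eigenvectors $b_1,\dots,b_{d+1}$ of $S(Q_s)b=\nu\hat\Sigma b$, normalized by $b_j^T\hat\Sigma b_l=\mathbf 1_{j=l}$. Let $\nu_s$ be the eigenvalue of $b_{d+1}$. Put
$$D_s=\frac1{d+1}\sum_jb_jb_j^T,\qquad Q_{s+1}=Q_s+D_s/R .$$
2. Choose $s$ with the smallest $\nu_s$ and put $Q_*=Q_s+D_s$.

**Output:** the projection onto the top $d$ eigenvectors of $S(Q_*)$.

---

A grid gives a net of $O_d(n)$ points, and each update in Algorithm 1 sets a new weight to zero. The procedure therefore uses $O(n^2)$ eigendecompositions. For fixed $d$ it runs in polynomial time, with an exponent independent of $d$, $\mu$ and $\lambda$. Its only inputs are the data and $d$.

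**Theorem 1** (Finite Sample Performance). *There is a constant $C=C(d,\mu,\bar\lambda)$ with the following property. Let $0<\gamma\le1/2$ and $n\ge C\log^2(1/\gamma)$. With probability at least $1-\gamma$, for every choice of outliers, the output $P$ satisfies*
$$\mathrm{E.V.}(P)\ \ge\ 1-C\,\Phi(\rho),\qquad \rho=\frac{m+\log^2(1/\gamma)}n+\lambda^2 .$$

Since $\min\{\theta,\rho+\rho/\theta\}\le\rho+\sqrt\rho$, taking $\gamma=1/n$ gives the following.

**Theorem 2** (Asymptotic Performance). *Fix $d$ and $\mu$, and let $n\to\infty$ with $\limsup\lambda<1/2$. With probability tending to one,*
$$\mathrm{E.V.}(P)\ge1-C\tau/\operatorname{tr}(AA^T).$$
*In particular, if $m/n$ is bounded and $\operatorname{tr}(AA^T)\to\infty$, however slowly, then $\mathrm{E.V.}(P)\to1$ in probability.*

No estimator improves on Theorem 1 by more than a constant factor, whatever its running time.

**Theorem 3** (Optimality). *Fix $n$, $\lambda$, $m\ge5d$ and $\theta_1,\dots,\theta_d$. Suppose that $\mu$ is Gaussian, or that $\theta_d\ge1$. For every estimator $P$ there are a matrix $A$ with these signal variances and an adversary such that, with probability at least $1/4$,*
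$$\mathrm{E.V.}(P)\le1-c_d\,\Phi(m/n+\lambda^2).$$
*Here $c_d>0$ depends only on $d$.*

Thus when $m\gtrsim n$, a 49% share of arbitrary outliers changes the optimal error by only a constant factor. In this regime we can also let $d$ grow.

**Theorem 4** (Growing Rank). *Suppose that a coordinate $x^{(1)}$ of $x$ satisfies $\Pr(|x^{(1)}|\le b_0)\le\Delta/4$ and $\mathbb E|x^{(1)}|^4\le b_1$, where $0<b_0\le1$. Let $r=\lceil64/\Delta^2\rceil$ and $d\le n^{1/(8r)}$. Run Algorithm 1 with the semidefinite probe of Section 6.2, which has size $n\,(d+1)^{O(r)}$. Let $P$ project onto the top $d$ eigenvectors of $\hat\Sigma$. With probability at least $1-C/\sqrt n$,*
$$\|(I-P)A\|^2\le C\tau,\qquad\text{and hence}\qquad \mathrm{E.V.}(P)\ge1-\frac{Cd\tau}{\operatorname{tr}M}.$$
*Here $C$ depends only on $b_0$, $b_1$ and $\Delta$.*

Algorithm 1 uses the data only through inner products, so it can be kernelized once $\sigma^2$ is specified. Its analysis uses only Condition 1 below, which passes from $n$ clean samples to every subset of size $t$. Theorem 1 for $m>n/4$ therefore also holds against an adversary who *replaces* $\lambda n$ samples.

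## 4. Comparison with Earlier Guarantees

We compare proved bounds; no simulations were run. Take one Gaussian spike of variance $\theta\ge1$ and a fixed $\lambda>0$. Let $n$ be a large fixed multiple of $m$.

| Method | Outlier fraction | Bound on $1-\mathrm{E.V.}$ |
|---|---|---|
| Feng et al. (2012) | any $\lambda<1/2$ | never below $\lambda/(1-\lambda)$ |
| Jambulapati et al. (2020; 2024), Diakonikolas et al. (2023) | small constant | $O(\lambda\log(1/\lambda))$ |
| Cherapanamjeri et al. (2017) | below an incoherence threshold | $O(m/\theta)$ |
| Chen et al. (2025) | below a constant | $O(m/\theta)$ |
| Theorem 1 | any $\lambda<1/2$ | $O(1/\theta)$, which is optimal |

For the first row, note that the lower bound on E.V. in Theorem 1 of Feng et al. is at most $1/(1+\kappa)$, and is defined only when their parameter satisfies $\kappa\ge\lambda/(1-2\lambda)$. At $\lambda=0.4$ it certifies at most one third of the signal.

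For one weak spike, $\theta\le1$, Theorem 1 gives $O(\lambda^2/\theta^2)$ from $O(m/\lambda^2)$ samples. This is the accuracy of Diakonikolas et al. (2024), with linear rather than quadratic dependence on $m$, and without the condition $\theta\gtrsim\lambda\log(1/\lambda)$.

## 5. Proof of Theorem 1

In this section $c$ and $C$ are positive constants that depend only on $d,\mu,\bar\lambda$ and may change from line to line. By hypothesis, we may assume that $n$ exceeds any such constant. Put
$$\Sigma=M+I,\qquad \Gamma=M+\sigma^2I .$$
Section 5.1 contains the concentration estimates. The rest of the proof is deterministic on the events established there.

### 5.1. Validity of the Variance Estimators

We need concentration that is uniform over Gaussian weights and loses no logarithm.

**Lemma 1.** *Let $\zeta_i=(1,x_i,\xi_i)$ for $i\le t$. Let $K>0$, and let $p$ be an integer with $1+d+m\le p\le t$. With probability at least $1-16e^{-\sqrt p}$,*
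$$\sup_{Q\succeq0,\ \operatorname{tr}Q\le K}\Big\|\frac1t\sum_i\omega_Q(\zeta_i)\zeta_i\zeta_i^T-\mathbb E\,\omega_Q(\zeta)\zeta\zeta^T\Big\|\le C\sqrt{p/t},$$
*where $C$ may also depend on $K$. The case $m=0$ is allowed.*

*Proof.* Write $\Lambda_j=\log^2(et/j)$ and $s_i(b)=(b^T\zeta_i)^2$. We first show that, with probability at least $1-3e^{-\sqrt p}$,
$$\sum_{i\in J}s_i(b)\le Cj\Lambda_j\quad\text{for all unit } b\text{ and all } J\text{ with } |J|=j\ge p. \tag{1}$$

A $j\times m$ standard Gaussian matrix has norm above $\sqrt j+\sqrt m+u$ with probability at most $e^{-u^2/2}$. Take $u^2=6j\log(et/j)$ and use $\binom tj\le(et/j)^j$. A union bound gives (1) for the noise coordinates, except with probability $\sum_{j\ge p}e^{-2j}\le2e^{-2p}$.

By the tail assumption and a union bound over $j$-sets, the $j$th largest $\|x_i\|$ exceeds $C(\log(et/j)+\sqrt p/j)$ with probability at most $e^{-j-\sqrt p}$. Outside these events, the $j$ largest values of $\|x_i\|^2$ sum to at most $C(j\Lambda_j+p)$. This proves (1).

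Fix data satisfying (1), and let $J(b)$ index the $p$ largest values of $s_i(b)$. For $j\ge p$, the $j$th largest value is at most $C\Lambda_j$. Hence
$$\sum_{i\in J(b)}s_i(b)\le Cp\Lambda_p,\qquad \max_{i\notin J(b)}s_i(b)\le C\Lambda_p,\qquad \sum_{i\notin J(b)}\big(s_i(b)^2+s_i(b)^4\big)\le Ct. \tag{2}$$
We also have $p\Lambda_p\le p\Lambda_p^2\le C\sqrt{pt}$.

Let $\epsilon_i$ be independent random signs. Let $\mathcal N$ be a $1/4$-net of the unit sphere with $|\mathcal N|\le9^p$, so that $\|B\|\le2\max_{b\in\mathcal N}|b^TBb|$ for symmetric $B$. For $b\in\mathcal N$ put
$$Z_b=\sup_Q\Big|\sum_{i\notin J(b)}\epsilon_is_i(b)\,\omega_Q(\zeta_i)\Big| .$$
For $s>0$, the map $u\mapsto s(e^{-u_+/(2s)}-1)$ is $\frac12$-Lipschitz and vanishes at zero. Apply the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) with $s=s_i(b)$ and $u=s_i(b)\zeta_i^TQ\zeta_i$. It gives
$$\mathbb E_\epsilon Z_b\le C\sqrt t+K\,\mathbb E_\epsilon\Big\|\sum_{i\notin J(b)}\epsilon_is_i(b)\zeta_i\zeta_i^T\Big\|\le C\sqrt t+2K\,\mathbb E_\epsilon\max_{b'\in\mathcal N}\Big|\sum_{i\notin J(b)}\epsilon_is_i(b)s_i(b')\Big| .$$
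By (2), the terms with $i\in J(b')$ contribute at most $Cp\Lambda_p^2$. The other terms form a sub-Gaussian sum with variance proxy at most $Ct$, by (2) and Cauchy–Schwarz. Thus $\mathbb E_\epsilon Z_b\le C\sqrt{pt}$.

Changing $\epsilon_i$ changes $Z_b$ by at most $2s_i(b)$. The bounded differences inequality and (2) give $Z_b\le C\sqrt{pt}$ except with probability $e^{-4p}$. Take a union bound over $\mathcal N$ and restore the terms in $J(b)$. We obtain
$$\sup_Q\Big\|\frac1t\sum_i\epsilon_i\omega_Q(\zeta_i)\zeta_i\zeta_i^T\Big\|\le C\sqrt{p/t}$$
with probability at least $1-4e^{-\sqrt p}$ over the data and the signs.

Finally we use symmetrization (Pollard, 1984, Section II.3): if $tu^2\ge8\sup_f\operatorname{Var}f$, then
$$\Pr\Big(\sup_f\Big|\frac1t\sum_if(\zeta_i)-\mathbb Ef\Big|>u\Big)\le4\Pr\Big(\sup_f\Big|\frac1t\sum_i\epsilon_if(\zeta_i)\Big|>\frac u4\Big).$$
The functions $f=\omega_Q(\zeta)(b^T\zeta)^2$ have variance at most $C$, and the lemma follows. ∎

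The first stage needs only three properties of the authentic samples.

**Condition 1.** *For some $\beta\in(0,1]$:*

*(I) $\frac1n\sum_{\mathcal Z}a_ix_ix_i^T\succeq\beta I$ whenever $a_i\in[0,1]$ and $\sum_{\mathcal Z}a_i\ge\Delta n$;*

*(II) $\frac1n\sum_{\mathcal Z}x_ix_i^T\preceq2I$;*

*(III) $\frac1n\sum_{\mathcal Z}\xi_i\xi_i^T\preceq\sigma^2I$.*

**Lemma 2.** *Choose $b_0\in(0,1]$ with $\Pr(|x^{(1)}|\le b_0)\le\Delta/4$. With probability at least $1-3\gamma/4$, Condition 1 holds with $\beta=b_0^2\Delta/2$.*

*Proof.* The slabs $\{x:|h^Tx|\le b_0\}$ with $\|h\|=1$ have VC dimension $O(d)$. With probability $1-\gamma/4$, their empirical and true probabilities therefore differ by $O(\sqrt{(d+\log(1/\gamma))/t})\le\Delta/4$. Each slab then contains at most $\Delta n/2$ of the $x_i$. So weight at least $\Delta n/2$ lies outside it, which gives (I).

Part (II) is Lemma 1 with $m=0$, $Q=0$ and $p=1+d+\lceil\log^2(64/\gamma)\rceil$. For (III), the noise matrix has norm at most $\sqrt t+\sqrt m+\sqrt n\le3\sqrt{\tau n}$, except with probability $e^{-n/2}\le\gamma/4$. ∎

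Assume Condition 1 from now on. The inequalities $a^2/2-b^2\le(a+b)^2\le2a^2+2b^2$ give, for weights as in (I),
$$\frac1n\sum_{\mathcal Z}z_iz_i^T\preceq4\Gamma,\qquad \frac1n\sum_{\mathcal Z}a_iz_iz_i^T\succeq\frac\beta2M-\sigma^2I. \tag{3}$$
Weights of total at least $n/2$ put at least $\Delta n$ on $\mathcal Z$. Therefore
$$\Gamma\preceq\frac3\beta(\Sigma_\alpha+\sigma^2I)\quad\text{whenever }\sum_i\alpha_i\ge n/2. \tag{4}$$
Apply (4) to the indicator of the points that enter $\bar V(v)$. Use (3) and $t\ge\lceil n/2\rceil$ for the upper bound. This gives
$$\frac\beta3v^T\Gamma v\le\bar V(v)+\sigma^2\|v\|^2\le5v^T\Gamma v\quad\text{for all }v. \tag{5}$$

### 5.2. Finite Steps for a Coarse Solution

In an iteration of Algorithm 1, put $G=W^T\Gamma W$. Since $W^T\Sigma_\alpha W=I$ and $\sigma^2W^TW\preceq I$, inequality (4) gives
$$G\preceq(6/\beta)I. \tag{6}$$
A *probe* is any rule for step 2 that returns a matrix $D\succeq0$ of trace one. For $0<\varepsilon\le1$, call it *$\varepsilon$-reliable* if $\operatorname{tr}(DG)\le\Delta/4$ whenever $\ell_k(G)\le\varepsilon$.

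**Lemma 3.** *The probe in Algorithm 1 is $\varepsilon$-reliable with $\varepsilon=\beta\Delta/240$.*

*Proof.* Suppose $\ell_k(G)\le\varepsilon$. By (6), some net point $u'$ has $u'^TGu'\le2\varepsilon+12n^{-2/d}/\beta$. By (5), the minimizer $u$ satisfies
$$u^TGu\le\frac3\beta\varphi(u)\le\frac3\beta\varphi(u')\le\frac{15}\beta u'^TGu'\le\frac\Delta8+\frac{180}{\beta^2}n^{-2/d}\le\frac\Delta4 .\qquad∎$$

**Theorem 5.** *Under Condition 1, Algorithm 1 with an $\varepsilon$-reliable probe returns $\hat\Sigma$ with*
$$\frac\beta3\Gamma\preceq\hat\Sigma\preceq\frac{16}{\beta\varepsilon^2}\Gamma .$$
*The projection $P$ onto its top $d$ eigenvectors satisfies $\|(I-P)A\|^2\le6\sigma^2/(\beta\varepsilon)$.*

*Proof.* The lower bound is (4). Call an iteration *settled* if $k=0$ or $\ell_k(G)>\varepsilon$. In an unsettled iteration, (3) gives
$$\frac1n\sum_i\alpha_is_i=1,\qquad \frac1n\sum_{\mathcal Z}\alpha_is_i\le4\operatorname{tr}(DG)\le\Delta .$$
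So at most a fraction $\Delta$ of the weight removed is authentic. If all iterations so far are unsettled, then $\sum_i\alpha_i'\ge t-\Delta n\ge n/2$, and the algorithm continues. Since the algorithm terminates, some iteration is settled. Fix one.

The range $V$ of $W$ (with $V=\{0\}$ if $k=0$) is invariant under $\Sigma_\alpha$, and $v^T\Sigma_\alpha v\le v^T\Gamma v/\varepsilon$ for $v\in V$. If $k=d+1$, then $V$ contains a unit vector $v$ with $A^Tv=0$. In that case $\ell_{d+1}(\Sigma_\alpha)\le v^T\Sigma_\alpha v\le\sigma^2/\varepsilon$. If $k\le d$, then $\ell_{k+1}(\Sigma_\alpha)<\sigma^2$. In both cases $\ell_{d+1}(\Sigma_\alpha)\le\sigma^2/\varepsilon$, and $\Sigma_\alpha\preceq(\sigma^2/\varepsilon)I$ on $V^\perp$.

Write any vector as $b=v+v'$ with $v\in V$ and $v'\perp V$. By (4), $v'^T\Gamma v'\le6\sigma^2\|b\|^2/(\beta\varepsilon)$. Hence
$$b^T\Sigma_\alpha b\le\frac{v^T\Gamma v+\sigma^2\|b\|^2}\varepsilon\le\frac{2b^T\Gamma b+2v'^T\Gamma v'+\sigma^2\|b\|^2}\varepsilon\le\frac{15}{\beta\varepsilon^2}\,b^T\Gamma b .$$
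Weights only decrease, so this bound and the bound on $\ell_{d+1}(\Sigma_\alpha)$ still hold at termination. For a unit vector $b$ with $Pb=0$, inequality (4) now gives $b^TMb\le(3/\beta)\ell_{d+1}(\hat\Sigma)\le6\sigma^2/(\beta\varepsilon)$. ∎

Suppose $m>n/4$, so that $\tau\le4\rho$. If $\bar w_j$ is the $j$th eigenvector of $M$, then
$$\theta_j\|(I-P)\bar w_j\|^2\le\min\{\theta_j,\|(I-P)A\|^2\}\le\min\{\theta_j,C\rho\}.$$
Summing over $j$ proves Theorem 1 in this case.

### 5.3. Finite Steps for a Good Tilt

Now let $m\le n/4$ and put $\delta=\sqrt\rho$, so that $\lambda\le\delta\le C$. Theorem 5 gives
$$(\beta/3)\Sigma\preceq\hat\Sigma\preceq C\Sigma .$$
By (3) and (4), every authentic point has $z_i^T\hat\Sigma^{-1}z_i\le12n/\beta\le R$, so none is discarded. From here on, $\mathcal O$ denotes the outliers that are kept.

Every matrix $Q$ used in Algorithm 2 satisfies $\operatorname{tr}(Q\hat\Sigma)\le2$. Hence
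$$\|Q\|\le1,\qquad \operatorname{tr}(Q\Sigma)\le\operatorname{tr}(Q\Gamma)\le6/\beta. \tag{7}$$
We assume the event of Lemma 1 with $K=6/\beta$ and $p=1+d+m+\lceil\log^2(64/\gamma)\rceil\le t$. It fails with probability at most $\gamma/4$, and $\sqrt{p/t}\le C\delta$. Define the weighted second moment of the outliers,
$$T_Q=\frac1n\sum_{\mathcal O}\omega_Q(y_i)y_iy_i^T .$$

**Lemma 4.** *For every $Q\succeq0$ satisfying (7), we can write $S(Q)=M_Q+E_Q$, where*
$$cM\preceq M_Q\preceq M,\qquad \tfrac12T_Q-C\delta\Sigma\preceq E_Q\preceq2T_Q+C\delta\Sigma .$$

*Proof.* Condition on $x$, multiply the density of $z\sim\mathcal N(Ax,I)$ by $\omega_Q$, and normalize. Completing the square shows that the result is $\mathcal N((I+Q)^{-1}Ax,(I+Q)^{-1})$. Under this law $(I+Q)z$ has mean $Ax$ and covariance $I+Q$. Therefore
$$\mathbb E\,\Psi_Q(z)=A\,\mathbb E[\omega_Q(z)xx^T]\,A^T .$$
Let $M_Q$ be $t/n$ times this matrix. Clearly $M_Q\preceq M$. For unit $h$, the function $(h^Tx)^2$ has mean one, so Jensen's inequality gives
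$$\mathbb E[(h^Tx)^2\omega_Q(z)]\ge\exp\big(-\tfrac12\mathbb E[(h^Tx)^2z^TQz]\big)\ge e^{-C\operatorname{tr}(Q\Sigma)}\ge c .$$
The middle step uses the bounded fourth moments of $x$. Thus $M_Q\succeq cM$.

Next, $z=J\zeta$ with $J=(0,A,I)$ and $JJ^T=\Sigma$. Apply Lemma 1 to $J^TQJ$, whose trace is $\operatorname{tr}(Q\Sigma)$. The constant coordinate of $\zeta$ controls the average of $\omega_Q$. For every $b$ we get
$$\Big|b^T\Big(\frac1n\sum_{\mathcal Z}\Psi_Q(z_i)-M_Q\Big)b\Big|\le C\delta\big(\|\Sigma^{1/2}(I+Q)b\|^2+b^T(I+Q)b\big)\le C\delta\,b^T\Sigma b .$$
Here we used $\|\Sigma^{1/2}Qb\|^2\le\operatorname{tr}(Q\Sigma)\,b^TQb$.

Finally, $\omega_Q(y)(b^TQy)^2\le\|b\|^2\,\omega_Q(y)\,y^TQy\le\|b\|^2$, because $ue^{-u/2}\le1$. So for every $y$,
$$\tfrac12\omega_Q(y)yy^T-3I\preceq\Psi_Q(y)\preceq2\omega_Q(y)yy^T+2I. \tag{8}$$
Sum (8) over $\mathcal O$ and use $\lambda I\preceq\delta\Sigma$. ∎

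It remains to control $T_Q$. The point is that the outliers have only weight $\lambda$ to lose.

**Lemma 5.** *$T_{Q_*}\preceq C\delta\Sigma$.*

*Proof.* Since $D_s\preceq\hat\Sigma^{-1}$, every retained point has $y^TD_sy/R\le1$. Also $1-e^{-u/2}\ge u/3$ on $[0,1]$. Step $s$ therefore decreases $\frac1n\sum_{\mathcal O}\omega_{Q}(y_i)$ by at least $\operatorname{tr}(D_sT_{Q_s})/(3R)$. The total decrease over the $R$ steps is at most $\lambda$. So some step $s$ has $\operatorname{tr}(D_sT_{Q_s})\le3\lambda$.

At that step, choose $b$ in the span of $b_1,\dots,b_{d+1}$ with $A^Tb=0$ and $b^T\hat\Sigma b=1$. Then $bb^T\preceq(d+1)D_s$, and Lemma 4 gives
$$\nu_s\le b^TS(Q_s)b\le6(d+1)\lambda+C\delta\le C\delta .$$

Now let $s$ be the step selected by the algorithm. It also has $\nu_s\le C\delta$. Let $V$ be the span of its vectors $b_j$, and let $V'$ be the $\hat\Sigma$-orthogonal complement of $V$. For $v'\in V'$, Lemma 4 and $Q_*\succeq Q_s$ give
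$$v'^TT_{Q_*}v'\le v'^TT_{Q_s}v'\le2v'^TS(Q_s)v'+C\delta\,v'^T\Sigma v'\le C\delta\,v'^T\hat\Sigma v' .$$
For $v\in V$ we have $vv^T\preceq(d+1)(v^T\hat\Sigma v)D_s$. Since $Q_*\succeq D_s$, we also have $\omega_{Q_*}(y)\,y^TD_sy\le1$. Hence
$$v^TT_{Q_*}v\le(d+1)\lambda\,v^T\hat\Sigma v .$$
Because $T_{Q_*}\succeq0$, its quadratic form at $v+v'$ is at most twice the sum of these two bounds. Thus $T_{Q_*}\preceq C\delta\hat\Sigma\preceq C\delta\Sigma$. ∎

### 5.4. Bounds on the Solution Performance

Write $S=S(Q_*)$ and $M'=M_{Q_*}$. Lemmas 4 and 5 give
$$S=M'+E,\qquad cM\preceq M'\preceq M,\qquad \|\Sigma^{-1/2}E\Sigma^{-1/2}\|\le C\delta. \tag{9}$$
We claim that also
$$S\succeq cM-C\delta I. \tag{10}$$
If $\delta$ is below a sufficiently small constant, this follows from (9). Otherwise, (3) and (7) give $\frac1n\sum_{\mathcal Z}z_i^TQ_*z_i\le24/\beta$. So at least $t-n/2\ge\Delta n$ authentic points have $\omega_{Q_*}(z_i)\ge e^{-24/\beta}$. Then (8) and (3) give $S\succeq cM-CI$, which implies (10) because $\delta\ge c$.

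On $\ker A^T$, which has codimension $d$, (9) gives $S\preceq C\delta I$. Hence $\ell_{d+1}(S)\le C\delta$. Together with (10), this yields
$$\|S(I-P)\|\le C\delta,\qquad \|\Sigma^{1/2}(I-P)\|^2\le1+C\delta\le C .$$
By (9),
$$\|(I-P)M'\Sigma^{-1/2}\|\le\|(I-P)S\|+\|(I-P)\Sigma^{1/2}\|\,\|\Sigma^{-1/2}E\Sigma^{-1/2}\|\le C\delta .$$

Let $(\theta_j',w_j')$, for $j\le d$, be the nonzero eigenpairs of $M'$ in decreasing order, so that $c\theta_j\le\theta_j'\le\theta_j$. Apply the last bound to the vector $\Sigma^{1/2}w_j'$:
$$\theta_j'^{\,2}\,\|(I-P)w_j'\|^2\le C\rho\;w_j'^T\Sigma w_j'\le C\rho\,(1+\theta_j').$$
Therefore
$$\operatorname{tr}((I-P)M)\le C\sum_j\theta_j'\|(I-P)w_j'\|^2\le C\sum_j\min\Big\{\theta_j,\ \rho\,\frac{1+\theta_j}{\theta_j}\Big\}.$$
This proves Theorem 1. ∎

## 6. Proofs of Theorems 3 and 4

### 6.1. The Lower Bound

Let $j$ index the largest term of $\Phi(m/n+\lambda^2)$, and write $\theta=\theta_j$. It suffices to force $\operatorname{tr}((I-P)M)\ge c_d\min\{\theta,\rho(1+\theta)/\theta\}$ separately for $\rho=m/n$ and for $\rho=\lambda^2$.

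Let $A_0$ have columns $\sqrt{\theta_l}\,e_l$, and let $F=\operatorname{span}(e_{d+1},\dots,e_m)$. Fix $\phi\in[0,\pi/2]$. For a unit vector $\eta\in F$, form $A_\eta$ by replacing $e_j$ with $\cos\phi\,e_j+\sin\phi\,\eta$. Let $U$ be the projection of the range of $P$ onto $F$. Then $\dim U\le d$ and
$$\operatorname{tr}((I-P)A_\eta A_\eta^T)\ge\theta\sin^2\!\phi\ \operatorname{dist}^2(\eta,U). \tag{11}$$

Let $f_\eta$ and $f_0$ be the densities of an authentic sample under $A_\eta$ and $A_0$. For Gaussian $\mu$, we have $\mathrm{KL}(f_\eta\|f_0)=\theta^2\sin^2\phi/(2+2\theta)$. For any $\mu$, conditioning on $x$ bounds this divergence by $\theta\sin^2\phi$. Under either hypothesis of the theorem,
$$\mathrm{KL}(f_\eta\|f_0)\le\frac{2\theta^2\sin^2\phi}{1+\theta}. \tag{12}$$

*The sampling term.* Put all outliers at the origin. Draw $\eta$ uniformly from the unit sphere of $F$, and take $\sin^2\phi=\min\{1,m(1+\theta)/(8n\theta^2)\}$. By (12), the mutual information between $\eta$ and the data is at most $m/4$.

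Let $X\sim\chi^2_{m-2d}$ and $Y\sim\chi^2_d$ be independent. For a fixed $U$ and a sufficiently small absolute constant $a$,
$$\Pr(\operatorname{dist}^2(\eta,U)\le a)\le\Pr(X\le2aY)\le\mathbb E\,e^{Y/4-X/(8a)}\le(8a)^{(m-2d)/2}\le e^{-m}.$$
By Fano's inequality, an estimator achieves $\operatorname{dist}^2(\eta,U)\le a$ with probability at most $(m/4+\log2)/m<1/2$. Now apply (11).

*The contamination term.* Take orthonormal vectors $\eta_1,\dots,\eta_{4d}\in F$ and $\sin^2\phi=\min\{1,\lambda^2(1+\theta)/(32d\theta)^2\}$. By (12) and Pinsker's inequality, each $f_{\eta_l}$ is within $\lambda/(32d)$ of $f_0$ in total variation. Hence $Z=\int\max_lf_{\eta_l}\le1+\lambda/8$.

Put $f=Z^{-1}\max_lf_{\eta_l}$ and $\lambda'=1-1/Z\le\lambda/8$. For each $l$ we can write $f=(1-\lambda')f_{\eta_l}+\lambda'q_l$ with a density $q_l$. Under $A_{\eta_l}$, the adversary draws $N\sim\mathrm{Bin}(n,\lambda')$. If $N\le\lambda n$, it adds $N$ samples from $q_l$ and $\lambda n-N$ samples from $f_{\eta_l}$, and shuffles the data. Otherwise it acts arbitrarily.

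Since $\Pr(N>\lambda n)\le1/8$, the law of the data is within $1/8$ of $f^{\otimes n}$ for every $l$. For any $U$, the squared projections of the $\eta_l$ onto $U$ sum to at most $d$. So at least half of them have $\operatorname{dist}^2(\eta_l,U)\ge1/2$. For some $l$, this event has probability at least $1/2-1/8$ under $A_{\eta_l}$. Apply (11) again. ∎

### 6.2. A Probe for Growing Rank

In this subsection constants depend only on $b_0,b_1,\Delta$. Condition 1 holds with probability $1-C/\sqrt n$. Parts (I) and (III) follow as in Lemma 2. Part (II) follows from Markov's inequality and $\mathbb E\|\frac1t\sum_ix_ix_i^T-I\|_F^2\le b_1d^2/t$. By Theorem 5, it remains to construct an $\varepsilon$-reliable probe with constant $\varepsilon$.

*The probe.* Work with forms in $u\in\mathbb R^k$, and put $U=\|u\|^2$. Call a linear functional on forms of degree $4r$ *positive* if it is nonnegative on squares. Over functionals $L,L_1,\dots,L_n$, minimize
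$$\mathrm{val}=\frac1n\sum_iL_i\big((y_i^TWu)^2U^{2r-1}\big)+\sigma^2L\big(\|Wu\|^2U^{2r-1}\big)$$
subject to
$$L_i\text{ and }L-L_i\text{ positive},\qquad \sum_iL_i=\frac n2L,\qquad L(U^{2r})=1 .$$
This is a semidefinite program. Its feasible set is bounded and does not depend on the data. Integration over the sphere, with $L_i=L/2$, is strictly feasible. The ellipsoid method therefore finds a feasible point within $1/n$ of optimal in deterministic polynomial time. The probe returns $D=L(uu^TU^{2r-1})$, which is positive semidefinite and has trace one.

*A certificate of anti-concentration.* Write $f\sqsubseteq f'$ if $f'-f$ is a sum of squares. By spherical symmetry, we can write $x_i=\varrho_ig_i$ with $\varrho_i>0$ and $g_i\sim\mathcal N(0,I_d)$, independently over $i$. With $\kappa^2=b_0^2\Delta/8$,
$$\Pr(\varrho_i<\kappa)\le\Pr(|x^{(1)}|\le b_0)+\Pr(|g^{(1)}|>b_0/\kappa)\le3\Delta/8 .$$
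So, except with probability $e^{-cn}$, the set $\mathcal G=\{i\in\mathcal Z:\varrho_i\ge\kappa\}$ has at least $(1+\Delta)n/2$ elements.

Let $\mathsf h_j$ be the orthonormal Hermite polynomials. Let $\pi(s)$ be the multiple of $\sum_{j=0}^r\mathsf h_{2j}(0)\mathsf h_{2j}(s)$ with $\pi(0)=1$. Then
$$\mathbb E\,\pi(g^{(1)})^2=\Big(\sum_{j=0}^r\binom{2j}j4^{-j}\Big)^{-1}\le r^{-1/2}\le\Delta/8 .$$
The polynomial $(1-\pi(s)^2)/s^2$ is bounded above by some $a=a(r)>0$. Thus $\pi(s)^2+as^2-1$ is even and nonnegative. It can therefore be written as $f_1(s^2)+s^2f_2(s^2)$, where $f_1$ and $f_2$ are sums of squares of degrees at most $2r$ and $2r-2$.

For $h\in\mathbb R^d$, put $H=\|h\|^2$ and $q_i=H^{2r}\pi(g_i^Th/\sqrt H)^2$. This is the square of a form in $h$. Homogenizing the representation above gives
$$H^{2r}\sqsubseteq q_i+a\,(g_i^Th)^2H^{2r-1}. \tag{13}$$

For $j\le2r$, let $B_j$ be the difference between the empirical and true means of $g^{\otimes j}(g^{\otimes j})^T$. Then $\mathbb E\|B_j\|_F^2\le Cd^{4r}/t\le C/\sqrt n$, and $\pm(h^{\otimes j})^TB_jh^{\otimes j}\sqsubseteq\|B_j\|_FH^j$. Expand $\pi^2$ into monomials and apply Markov's inequality. With probability $1-C/\sqrt n$,
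$$\frac1n\sum_{\mathcal Z}q_i\sqsubseteq\frac\Delta4H^{2r}. \tag{14}$$
Relations (13) and (14) hold as statements about forms in $h$. We may therefore substitute $h=A^TWu$, even though $W$ depends on the data.

*Reliability.* Suppose that $u_0^TGu_0\le\varepsilon$ for a unit vector $u_0$. Let $L$ be evaluation at $u_0$, and take $L_i=(n/2t)L$ on $\mathcal Z$ and $L_i=0$ on $\mathcal O$. This point is feasible, and by (3) its value is at most $5\varepsilon$. So the computed solution has $\mathrm{val}\le5\varepsilon+1/n$.

For that solution, apply $L_i$ to (13) and sum over $\mathcal G$. The constraints and the size of $\mathcal G$ give $\frac1n\sum_{\mathcal G}L_i(H^{2r})\ge\frac\Delta2L(H^{2r})$. Also $L_i(q_i)\le L(q_i)$. With (14), we obtain
$$\frac\Delta4L(H^{2r})\le\frac an\sum_{\mathcal G}L_i\big((g_i^Th)^2H^{2r-1}\big).$$
Nonnegative quadratic forms are sums of squares. Hence, by (6), the definition of $\mathcal G$, and (III), we have for $i\in\mathcal G$
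$$H\sqsubseteq\frac6\beta U,\qquad (g_i^Th)^2\sqsubseteq\frac2{\kappa^2}\big[(y_i^TWu)^2+(\xi_i^TWu)^2\big],\qquad \frac1n\sum_{l\in\mathcal Z}(\xi_l^TWu)^2\sqsubseteq\sigma^2\|Wu\|^2 .$$
Insert these, replacing $L_i$ by $L$ in the noise terms. This gives $L(H^{2r})\le C\,\mathrm{val}$.

For $w>0$, the expression $H^{2r}-2rw^{2r-1}HU^{2r-1}+(2r-1)w^{2r}U^{2r}$ is a nonnegative binary form in $(H,U)$, and so is a sum of squares. Apply $L$ and let $w^{2r}$ decrease to $L(H^{2r})$. We get $L(HU^{2r-1})\le L(H^{2r})^{1/(2r)}$. Therefore
$$\operatorname{tr}(DG)=L(HU^{2r-1})+\sigma^2L(\|Wu\|^2U^{2r-1})\le(C\,\mathrm{val})^{1/(2r)}+\mathrm{val}.$$
This is at most $\Delta/4$ when $\varepsilon$ is a small enough constant and $n\ge C$. For smaller $n$, the theorem is vacuous once its constant is large enough. ∎

## 7. Conclusions

For fixed rank, robust PCA in the model of Feng, Xu and Yan can be solved at the minimax rate by a deterministic polynomial-time algorithm, for every outlier fraction below one half. The constant loss of expressed variance in earlier guarantees is therefore avoidable. Our algorithm uses the known noise covariance of the model, and we have not optimized its constants or its running time. The sharp dependence on $1/2-\lambda$, and on $d$ when $m\ll n$, remains open.
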